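\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{How Far Beyond Pairwise Can Excitatory Threshold Circuits Go?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution on the spike patterns of $N$ cells can lie $N-O(\log N)$ bits from its pairwise maximum entropy fit. In numerical searches over sum-and-threshold circuits, Barreiro, Gjorgjieva, Rieke and Shea-Brown found far smaller deviations, especially with unimodal inputs. How large can the deviation become when wiring and input distributions are free? We consider cells that sum excitatory inputs from any number of independent sources, with excitatory recurrent coupling that is absent, uniform and all-to-all, or sparse (at most $N^{1/5}$ partners per cell).

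We prove that the supremum of the deviation over these circuits is $N-(1+o(1))\sqrt{N\ln N}$ bits, and we find the corresponding constant at every fixed mean firing probability in $(0,1/2]$. Feedforward circuits wired along a finite plane achieve these asymptotics, either with bimodal inputs or with strongly skewed unimodal inputs. For arbitrary monotone circuits with independent sources, including those with hidden layers or any excitatory coupling, we prove that the shortfall from $N$ bits is still at least of order $\sqrt N$.
\end{abstract}

\section*{Author Summary}

Pairwise models predict the joint activity of many neurons from measurements on single cells and pairs. They fit many simple model circuits well, which suggests that summing excitatory inputs and applying a threshold may be too crude a mechanism to defeat them. We show that it is not. With suitable wiring, this mechanism produces activity that looks nearly independent pair by pair, yet is concentrated on a tiny fraction of the possible patterns. Excitation does impose a limit: a circuit that uses few patterns must have a fluctuating total spike count, and a pairwise model detects these fluctuations. We determine the best balance between the two effects for large circuits whose recurrent coupling is absent, uniform or sparse.

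\section*{Introduction}

Pairwise maximum entropy (PME) models describe some neural populations accurately \cite{schneidman,shlens} and others less well \cite{ohiorhenuan,ganmor}. To relate this difference to mechanism, Barreiro et al.\ \cite{barreiro} computed the divergence $D_{KL}(P,\tilde P)$ between the output $P$ of a sum-and-threshold circuit and its PME fit $\tilde P$. They examined global and nearest-neighbor inputs, four shapes of input distribution, and all-to-all or ring-shaped excitatory coupling. Bimodal inputs gave larger deviations than unimodal ones. Even so, global bimodal input gave only about $0.1$ bit per cell at $N=16$. A three-cell circuit with inputs shared by pairs gave a little over $0.5$ bit in total. It was left open how these findings change with intermediate wiring, other input statistics, and larger populations.

Two lines of work bear on this question. The first analyzes particular mechanisms. Thresholding a global Gaussian input produces interactions of all orders \cite{amari}, and a divergence proportional to $N$ \cite{macke}. Related effects arise in integrate-and-fire cells \cite{leen} and from nonlinear summation \cite{zylberberg}. These studies fix an architecture, so they do not identify the extreme case.

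The second line optimizes over all distributions, with no mechanism. Here $N$ pairwise independent fair bits can have entropy about $\log_2N$ bits, and no less \cite{babai,gavinsky}. Albanna et al.\ \cite{albanna}, whose work is closest to ours in aim, showed that any feasible means and correlations are compatible with entropy $O(\log N)$. However, the outputs of an excitatory circuit are increasing functions of independent sources. Such functions are nonnegatively correlated \cite{harris}, and quantitatively so when they rely on the same sources \cite{talagrand,kalai}. The unconstrained examples therefore need not be realizable.

Here we solve the extremal problem asymptotically for a class of circuits that extends the thresholding models of \cite{barreiro}. Feedforward excitatory wiring and source distributions are arbitrary, and recurrent excitation is uniform or sparse. The answer is $N-(1+o(1))\sqrt{N\ln N}$ bits. Thus the deviation per cell can approach one bit, but the shortfall is much larger than the logarithmic one of the unconstrained problem. The construction is short. Most of the work goes into showing that no other circuit in the class improves its constant.

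\section*{Results}

We first describe the circuits and give an explicit example. We then state a bound for all monotone circuits, followed by the sharp result for threshold circuits. Proofs are in Materials and Methods. Entropies and divergences are in nats unless bits are named, and $h(y)=-y\ln y-(1-y)\ln(1-y)$.

\subsection*{Circuits and measures of deviation}

Let $U_1,\dots,U_n$ be independent \emph{sources}, each uniform on $(0,1)$. Their number $n$ is finite but unrestricted. A \emph{monotone circuit} is any output $X\in\{0,1\}^N$ whose coordinates are nondecreasing functions of $U$. This includes excitatory networks with any number of layers, any recurrent connections, and any number of unrecorded cells.

In a \emph{threshold circuit}, cell $i$ receives the drive
\[
Z_i=\sum_{t=1}^n y_{it}(U_t),\qquad y_{it}\text{ real-valued and nondecreasing}.
\]
By the quantile transform, this includes $Z_i=\sum_t w_{it}I_t$ with weights $w_{it}\ge0$ and independent inputs $I_t$ of any distribution, shared or private. It also includes a source that inhibits all its targets, since $I_t$ may be replaced by $-I_t$.

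Coupling acts in stages, as in \cite{barreiro}. Cells whose drive exceeds their threshold $\Theta_i$ fire first. A spike in cell $j$ adds $g_{ij}\ge0$ to the input of cell $i$, and this continues until no new cell fires. The final pattern is nondecreasing in $U$ and satisfies
\begin{equation}\label{e:fixed}
X_i=\one\Big[Z_i+\sum_{j\ne i}g_{ij}X_j>\Theta_i\Big].
\end{equation}
We call the circuit \emph{admissible} if its coupling is of either of two kinds:
\begin{itemize}
\item \emph{uniform}: $g_{ij}=g$ for all $i\ne j$, with any $g\ge0$;
\item \emph{sparse}: each cell is coupled, in either direction, to at most $N^{1/5}$ others, with any nonnegative strengths.
\end{itemize}
All feedforward threshold circuits are admissible, as are rings with $N\ge32$.

Let $P$ be the law of $X$, and $\tilde P$ the distribution of largest entropy $S$ with the same first and second moments. Then $D_{KL}(P,\tilde P)=S(\tilde P)-S(P)$. The fraction of multi-information captured by the fit is $\Delta=1-D_{KL}(P,\tilde P)/D_{KL}(P,P_1)$, where $P_1$ is the product of the marginals. We write $K=\sum_iX_i$ for the spike count and call $\Ex K/N$ the \emph{mean firing probability}. If it equals $\nu$, then $D_{KL}(P,\tilde P)\le Nh(\nu)$. Our question is how closely a circuit can approach this ceiling.

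\subsection*{Can excitatory inputs produce nearly one bit per cell?}

In the three-cell example of \cite{barreiro}, the cells are the corners of a triangle and the inputs are its sides. After exchanging the labels 0 and 1, a cell fires when a side through it is active. The same rule makes sense in a projective plane.

\begin{theorem}\label{t:plane}
Let $q$ be a prime power. Place a cell at each of the $N=q^2+q+1$ points of a projective plane of order $q$. Activate each line independently with probability $p=1-2^{-1/(q+1)}$, and let a cell fire when it lies on an active line. Then each cell fires with probability $1/2$, each pair has correlation coefficient $\rho=p/(1-p)$, and
\[
\frac{D_{KL}(P,\tilde P)}N\ge h\Big(\frac{1-\sqrt\rho}2\Big)-h(p),
\qquad
\Delta\le\frac{\ln2-h\big(\frac{1-\sqrt\rho}2\big)}{\ln2-h(p)}.
\]
\end{theorem}

Only about $q\ln2$ lines are active at once, so the true entropy is small. Every two cells share exactly one line, so the pairwise statistics reveal nothing about the geometry. The effect is substantial at moderate sizes:
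\begin{center}
\begin{tabular}{rrccc}
\hline
$q$&$N$&$\rho$&$D_{KL}/N$ (bits)&$\Delta$\\
\hline
3&13&0.189&$\ge0.22$&$\le0.39$\\
9&91&0.072&$\ge0.59$&$\le0.082$\\
31&993&0.022&$\ge0.83$&$\le0.019$\\
\hline
\end{tabular}
\end{center}

\subsection*{Every monotone circuit falls short by at least order $\sqrt N$}

For $0<\nu\le1/2$, define
\[
\beta(\nu)=\frac{\ln\big((1-\nu)/\nu\big)}{1-2\nu},\qquad J(\nu)=(1-\nu)\ln\frac1{1-\nu},
\]
with $\beta(1/2)=2$. All asymptotic statements are for fixed $\nu$ and $N\to\infty$, uniformly over circuits.

\begin{theorem}\label{t:mono}
Every monotone circuit satisfies
\begin{equation}\label{e:tradeoff}
S(P)\,\Var K\ \ge\ 2\Big(\sum_i\Var X_i\Big)^2 .
\end{equation}
If its mean firing probability is $\nu\in(0,1/2]$, then
\[
D_{KL}(P,\tilde P)\le Nh(\nu)-(2-o(1))\,\nu(1-\nu)\sqrt{2\beta(\nu)N}.
\]
The bound with $\nu=1/2$ holds without any assumption on firing probabilities.
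\end{theorem}

Monotonicity is essential, even for a single layer of threshold cells. Let $m=\lceil\log_2(N+1)\rceil$. List the patterns $x^{(1)},\dots,x^{(2^m)}$ obtained by evaluating $N$ distinct nonempty parities on all strings of $m$ bits. Let source $t$ equal 1 with probability $1/t$ and 0 otherwise, give it weight $2^t(2x_i^{(t)}-1)$ onto cell $i$, and set all thresholds to zero. The last active source is uniformly distributed and imposes its own pattern. The cells are therefore pairwise independent fair bits, and $D_{KL}\ge N-m$ bits. In this circuit a single source may excite some cells and inhibit others.

\subsection*{How close can a threshold circuit come?}

Our main result gives the shortfall together with its leading constant.

\begin{theorem}\label{t:main}
Fix $\nu\in(0,1/2]$. Over all admissible threshold circuits with $N$ cells and mean firing probability $\nu$,
\begin{equation}\label{e:main}
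\sup D_{KL}(P,\tilde P)=Nh(\nu)-(1+o(1))\,J(\nu)\sqrt{2\beta(\nu)\,N\ln N}.
\end{equation}
Over all admissible threshold circuits with $N$ cells, whatever their firing probabilities,
\[
\sup D_{KL}(P,\tilde P)=N-(1+o(1))\sqrt{N\ln N}\quad\text{bits}.
\]
Both formulas remain true if the supremum is restricted to feedforward circuits with weights in $\{0,1\}$, a common threshold, and identically distributed inputs. These inputs may further be required to be two-valued, or instead to have a nonincreasing density on $[0,\infty)$. Their distribution is allowed to depend on $N$.
\end{theorem}

\subsubsection*{An explanation for the constant}

The shortfall from $Nh(\nu)$ is the sum of two costs: the true entropy $S(P)$, and the entropy $Nh(\nu)-S(\tilde P)$ that the pairwise model removes. The second is at least about $\beta\Var K/N$.

If both costs are small, the proof shows that most cells are nearly determined by rare input events, each with a marked effect on its targets. An isoperimetric inequality shows that on an average trial these events together shift the spike count by at least about $JN$. Each must also be recognizable from the output, at a cost of about $\frac12\ln N$ in entropy. If $a$ such events occur per trial, the variance of the count is at least about $(JN)^2/a$. The total cost is then at least about
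\[
\frac{a\ln N}{2}+\frac{\beta J^2N}{a},
\]
whose minimum over $a$ is $J\sqrt{2\beta N\ln N}$. The optimal $a$ is smaller than in Theorem \ref{t:plane} by a factor of order $\sqrt{\ln N}$. We reach it by thickening lines into strips.

\section*{Discussion}

\subsection*{Comparison with earlier studies}

The modest deviations found in \cite{barreiro} reflect the sizes, wiring diagrams and input families examined there. They are not forced by excitatory summation and thresholding. In the circuits constructed for Theorem \ref{t:main}, $\Delta=O(\sqrt{\ln N/N})$, so the pairwise model captures a vanishing fraction of the multi-information.

Two distinctions that mattered in \cite{barreiro} disappear at the optimum, to the accuracy of Equation \ref{e:main}. Unimodal inputs do as well as bimodal ones, because the construction needs rare large values and does not need a second peak. Uniform or sparse recurrent excitation gives no advantage over feedforward wiring.

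Compared with the unconstrained problem \cite{albanna,babai,gavinsky}, the shortfall rises from order $\log N$ to order $\sqrt{N\log N}$. Inequality \ref{e:tradeoff} also gives a test of mechanism that is valid at every $N$. A distribution that violates it cannot come from any monotone circuit with independent sources, however many cells go unrecorded.

\subsection*{Scope and open questions}

For hidden layers, or for coupling that is neither uniform nor sparse, we have not determined the order of the smallest shortfall. Theorems \ref{t:mono} and \ref{t:main} place it between constant multiples of $\sqrt N$ and $\sqrt{N\ln N}$.

The unimodal inputs in Theorem \ref{t:main} are extremely skewed, and we do not claim that Gaussian inputs, or inputs of any other fixed shape, reach the bound. The error term in our upper bound decays slowly, so Theorem \ref{t:plane} and Inequality \ref{e:tradeoff} are the statements to use at experimental sizes. Finally, the extremal wiring has no spatial locality. It would be useful to know the corresponding limit for inputs with compact receptive fields.

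\section*{Materials and Methods}

We write $L=\ln N$, $\beta=\beta(\nu)$, $\nu_i=\Ex X_i$ and $V=\Var K$. The covariance matrix of $X$ is $C$. Implied constants depend only on $\nu$, and $N$ is taken large in asymptotic statements. For a vector $z$, $|z|$ denotes the vector of absolute values.

We use the chain rule, data processing, Pinsker's inequality and the variational formula for relative entropy; see \cite{cover} for background. We also use Harris's inequality \cite{harris}: bounded nondecreasing functions of independent real variables have nonnegative covariance. In particular, all entries of $C$ are nonnegative.

\subsection*{Constructions}

Suppose that all cells fire with probability $\nu$ and all pairs have the same covariance $c\ge0$. Define $\nu_*\le\nu$ by $\nu_*(1-\nu_*)=\nu(1-\nu)-c$. Following \cite{macke}, draw a random rate in $\{\nu_*,1-\nu_*\}$ with mean $\nu$, and let the cells fire independently at that rate. The rate has variance $c$, so this mixture has the required moments. Its entropy is at least its entropy given the rate. Hence
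\begin{equation}\label{e:mixture}
S(\tilde P)\ge Nh(\nu_*),\qquad h(\nu)-h(\nu_*)=(\beta+o(1))\,c\quad\text{as }c\to0 .
\end{equation}
The second relation holds because the derivative of $h(y)$ with respect to $y(1-y)$ is $\beta(y)$.

Now take $n$ independent Bernoulli($p$) inputs, and let a cell fire when any of its inputs is active. If each cell has $M$ inputs and each pair shares $M'$ of them, then
\begin{equation}\label{e:or}
1-\nu=(1-p)^M,\qquad c=(1-\nu)^2\big((1-p)^{-M'}-1\big),\qquad S(P)\le nh(p).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:plane}]
Here $n=N$, $M=q+1$ and $M'=1$. Thus $\nu=1/2$, $c=\rho/4$ and $\nu_*=(1-\sqrt\rho)/2$. Apply \eqref{e:mixture} and \eqref{e:or}, noting that $\Delta=(N\ln2-S(\tilde P))/(N\ln2-S(P))$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{t:main}]
Put $k=\lceil(1-\nu)\sqrt{2\beta N/L}\,\rceil$. Choose a prime $q\in[kL^2,2kL^2]$ and let $d=\lfloor q/k\rfloor$. Since $qk\ge N$, we may place the cells at $N$ distinct points $(x,y)$ of
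\[
\mathbb F_q\times\{0,d,2d,\dots,(k-1)d\}\subset\mathbb F_q^2 .
\]
For each $(a,b)\in\mathbb F_q^2$, one input projects to the cells in the strip
\[
y+ax+b\in\{0,1,\dots,d-1\}.
\]
Each cell lies in $qd$ strips. Two cells with $x\ne x'$ share exactly $d^2$ strips, because $(a,b)\mapsto(y+ax+b,\,y'+ax'+b)$ is a bijection. Two cells with $x=x'$ share none, because their cyclic distance is at least $d$. We therefore add, for each $x$, another $d^2$ inputs projecting to all cells in that column. Then $n=q^2+qd^2$, $M=qd+d^2$ and $M'=d^2$.

Choose $p$ by \eqref{e:or}, and let $\zeta=-\ln(1-\nu)$. We have $p\sim\zeta/(qd)$, $np\sim\zeta k$, $\ln(1/p)\sim L/2$ and $c\sim(1-\nu)^2\zeta/k$. By \eqref{e:mixture} and \eqref{e:or},
\[
Nh(\nu)-D_{KL}(P,\tilde P)\le(1+o(1))\Big(\frac{\zeta kL}2+\frac{\beta(1-\nu)^2\zeta N}k\Big)
=(1+o(1))J(\nu)\sqrt{2\beta NL}.
\]
This is a threshold circuit with weights in $\{0,1\}$ and threshold $1/2$.

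For the unimodal version, keep the wiring and the threshold, and give every input the nonincreasing density
\[
(1-p')\,\epsilon^{-1}\one_{[0,\epsilon]}+p'\epsilon\,\one_{[0,1/\epsilon]} .
\]
At fixed $N$, as $\epsilon\to0$, the output law converges to that for Bernoulli($p'$) inputs, uniformly in $p'$. By the intermediate value theorem we can choose $p'\to p$ so that the common firing probability is exactly $\nu$. All pairs still have equal covariance. This covariance and $S(P)$ converge to their previous values, so \eqref{e:mixture} gives the same bound in the limit. Taking $\nu=1/2$ gives the statement without a rate constraint, since $J(1/2)\sqrt{2\beta(1/2)}=\ln2$.
\end{proof}

\subsection*{What a high-entropy pairwise fit implies}

From now on, either the mean firing probability is $\nu$, or $\nu=1/2$ and the firing probabilities are arbitrary. Let $\pi$ be the law of $N$ independent Bernoulli($\nu$) cells, and set
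\[
H=S(P),\qquad G=Nh(\nu)-S(\tilde P).
\]
In both cases $G=D_{KL}(\tilde P,\pi)$, and the shortfall $Nh(\nu)-D_{KL}(P,\tilde P)$ equals $H+G$.

\begin{lemma}\label{l:G}
We have $G\ge\beta V/N-O(L)$ and $\tr C^2=O(N+G^2)$. Moreover, $\sum_i(\nu_i-\nu)^2\le G/2$, and $\sum C_{ij}^2\le G/2$ over any family of disjoint pairs $\{i,j\}$.
\end{lemma}

\begin{proof}
The Kearns--Saul inequality \cite{kearns,berend} states that a Bernoulli($\nu$) variable $x$ satisfies $\Ex e^{s(x-\nu)}\le e^{s^2/(4\beta)}$ for all real $s$. Thus $Y=\sqrt{2\beta}\,(X-\nu\one)$ satisfies $\Ex_\pi e^{\langle z,Y\rangle}\le e^{\|z\|_2^2/2}$. Average over a centered Gaussian $z$ with covariance $Q$, where $0\preceq Q\prec I$. This gives $\Ex_\pi e^{Y^TQY/2}\le\det(I-Q)^{-1/2}$. By the variational formula,
\[
G\ge\tfrac12\Ex_{\tilde P}Y^TQY-\ln\Ex_\pi e^{Y^TQY/2}\ge\beta\tr(QC)+\tfrac12\ln\det(I-Q).
\]
Let $\lambda_j$ be the eigenvalues of $2\beta C$. Take $Q$ with the same eigenvectors, and with eigenvalue $1-1/\lambda_j$ if $\lambda_j>1$ and $0$ otherwise. Then
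\[
G\ge\tfrac12\sum_{\lambda_j>1}(\lambda_j-1-\ln\lambda_j).
\]
The largest eigenvalue lies between $2\beta V/N$ and $\beta N/2$, which gives the first claim. The eigenvalues exceeding $4$ sum to at most $8G$, so $\sum\lambda_j^2\le16N+64G^2$.

Since $\pi$ is a product, $G$ is at least the sum of the divergences of the marginals on any disjoint sets of cells. A single cell contributes at least $2(\nu_i-\nu)^2$ by Pinsker's inequality. A pair contributes at least its mutual information, which is at least $2C_{ij}^2$.
\end{proof}

\subsection*{The bound for all monotone circuits}

\begin{proof}[Proof of Theorem \ref{t:mono}]
List the binary digits of all the sources in one sequence $\omega_1,\omega_2,\dots$. These are independent fair bits, and $X$ is nondecreasing in each. Revealing $\omega_s$ changes the conditional mean of $X$ by $\pm a_s$, where the vector $a_s$ has nonnegative entries and depends only on earlier digits. Orthogonality of martingale increments gives
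\[
\sum_i\Var X_i=\sum_s\Ex\|a_s\|_2^2,\qquad V=\sum_s\Ex\|a_s\|_1^2 .
\]
The chain rule and Pinsker's inequality give
\[
H\ge\sum_sI(X;\omega_s\mid\omega_1,\dots,\omega_{s-1})\ge2\sum_s\Ex\|a_s\|_\infty^2 .
\]
Since $\|a_s\|_2^2\le\|a_s\|_1\|a_s\|_\infty$, the Cauchy--Schwarz inequality yields \eqref{e:tradeoff}.

For the second claim we may assume $G=O(\sqrt N)$. Lemma \ref{l:G} then gives $\sum_i\Var X_i=(1+o(1))N\nu(1-\nu)$, and
\begin{equation}\label{e:amgm}
H+G\ge H+\beta V/N-O(L)\ge2\sqrt{\beta HV/N}-O(L).
\end{equation}
Now insert \eqref{e:tradeoff}.
\end{proof}

\subsection*{Two inequalities for a single cell}

Given intervals $W_t\subset(0,1)$, possibly empty, let $\mathcal G$ be the $\sigma$-field that records, for each $t$, whether $U_t\in W_t$, and also the value of $U_t$ when $U_t\notin W_t$. The conditional expectation $\Ex[\,\cdot\mid\mathcal G]$ redraws each $U_t\in W_t$ uniformly from $W_t$ and averages. Since the $W_t$ are intervals, it preserves monotonicity.

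The first lemma says that a threshold cell hardly depends on source values whose individual effects are small in total square. It is related to the fact that threshold functions of fair bits have substantial linear Fourier weight \cite{gotsman,odonnell}. We need a version that makes no assumption on the input distributions.

\begin{lemma}\label{l:forget}
Let $X^0=\one[\sum_ty_t(U_t)>\Theta]$ and $f_t(u)=\Ex[X^0\mid U_t=u]$. Put $r=\sum_t\int_{W_t}(f_t(u)-\Ex X^0)^2du$. Then $\Ex\Var(X^0\mid\mathcal G)\le5r^{1/3}$.
\end{lemma}

\begin{proof}
\emph{Step 1: fair signs.} Let $F=\one[\sum_ta_t\varepsilon_t>\theta]$, with $a_t\ge0$ and independent fair signs $\varepsilon_t$. Let $\Inf_t=2\Ex[F\varepsilon_t]$ be the probability that flipping $\varepsilon_t$ changes $F$. The Poincar\'e inequality on the cube \cite{odonnell} gives $\Var F\le\sum_t\Inf_t$. We claim that
\begin{equation}\label{e:signs}
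\Var F\le\sum_t\min(a_t,1)\Inf_t\qquad\text{whenever }\sum_t\min(a_t,1)^2\ge1 .
\end{equation}
If several weights are at least 1, condition on the signs of all but one of them. By the Poincar\'e inequality, the variance of the conditional mean is at most the sum of the influences of those signs. The conditional influences of the other signs average to their unconditional values. So it suffices to treat the case where at most one weight is at least 1.

Perturb $\theta$ to exclude ties without changing $F$. Replacing $F(\varepsilon)$ by $1-F(-\varepsilon)$ if necessary, we may assume $\theta\ge0$. We show that the sum in \eqref{e:signs} is at least $\Ex F$, which is at least $\Var F$.

Suppose first that all $a_t<1$, and put $Y=\sum_ta_t\varepsilon_t$. Since $\Ex Y^2\ge1$ and $\Ex Y^4\le3(\Ex Y^2)^2$, H\"older's inequality gives $\Ex|Y|\ge1/\sqrt3$. Hence
\[
\sum_ta_t\Inf_t=2\Ex[FY]\ge2\,\Ex F\cdot\Ex[Y\mid Y>0]\ge2\,\Ex F\cdot\Ex|Y|\ge\Ex F .
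\]
Suppose instead that $a_1\ge1$, and put $Y=\sum_{t>1}a_t\varepsilon_t$. Then $\Inf_1=\Pr(\theta-a_1<Y\le\theta+a_1)$, and
\[
\sum_{t>1}a_t\Inf_t=\Ex[Y;Y>\theta-a_1]+\Ex[Y;Y>\theta+a_1]\ge\Pr(Y>\theta+a_1).
\]
The first expectation is nonnegative because $Y$ is centered. The total is at least $\Pr(Y>\theta-a_1)\ge\Ex F$. This proves \eqref{e:signs}.

\emph{Step 2: symmetrization.} Let $U'$ be a conditionally independent copy of $U$ given $\mathcal G$. The pairs $(U_t,U_t')$ are independent, and each is exchangeable. Let $\mathcal H$ record the unordered pairs, and put $a_t=|y_t(U_t)-y_t(U_t')|/2$. Given $\mathcal H$, we can write $X^0(U)=F(\varepsilon)$ and $X^0(U')=F(-\varepsilon)$, with $F$ as in Step 1. Therefore
\[
\Ex\Var(X^0\mid\mathcal G)=\tfrac12\Ex\big(F(\varepsilon)-F(-\varepsilon)\big)^2\le2\,\Ex\Var(F\mid\mathcal H).
\]
Since $X^0$ is monotone in $y_t(U_t)$, we have $\Ex[\Inf_t\mid U_t,U_t']=|f_t(U_t)-f_t(U_t')|$. The mean squares of these quantities sum to at most $2r$. Thus, if each $b_t\in[0,1]$ is a function of $a_t$,
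\begin{equation}\label{e:cs}
\sum_t\Ex[b_t\Inf_t]\le\Big(2r\sum_t\Ex b_t^2\Big)^{1/2}.
\end{equation}
Fix $\kappa\ge2$. If $\sum_t\Pr(a_t>0)\le\kappa$, take $b_t=\one[a_t>0]$ and use the Poincar\'e inequality. Otherwise, by continuity, choose $\tau>0$ so that $b_t=\min(a_t/\tau,1)$ has $\sum_t\Ex b_t^2=\kappa$. Chebyshev's inequality gives $\Pr(\sum_tb_t^2<1)\le4/\kappa$. On that event use $\Var(F\mid\mathcal H)\le1/4$, and off it use \eqref{e:signs} with weights $a_t/\tau$. In both cases \eqref{e:cs} yields
\[
\Ex\Var(F\mid\mathcal H)\le\sqrt{2r\kappa}+1/\kappa .
\]
For $0<r\le1/8$, take $\kappa=r^{-1/3}$. For $r=0$, let $\kappa\to\infty$. For $r>1/8$ the lemma is trivial.
\end{proof}

The second lemma is an edge-isoperimetric inequality, proved by the coordinate-by-coordinate method of Bobkov \cite{bobkov}. Extend $J$ to $[0,1]$ by $J(0)=0$ and $J(1-y)=J(y)$. On $[0,1/2]$ we have $J'(y)=1+\ln(1-y)\in(0,1]$. Hence $J$ is concave and 1-Lipschitz, and $J(y)\le\min(y,1-y)\le2y(1-y)$.

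\begin{lemma}\label{l:iso}
Let $Y\in[0,1]$ be a nondecreasing function of $U$, and let $f_t(u)=\Ex[Y\mid U_t=u]$. Then
\[
J(\Ex Y)\le\Ex J(Y)+\sum_t\min_{c\in\mathbb R}\int_0^1|f_t(u)-c|\,du .
\]
\end{lemma}

\begin{proof}
Let $T$ be the tangent to $J$ at $y_0\le1/2$, using the left derivative at $1/2$. Then $T(1)=1-y_0$ and $T(0)\le y_0$. The convex function $T-J$ vanishes at $y_0$ and is at most $|y-y_0|$ at both endpoints. So $J(y)\le T(y)\le J(y)+|y-y_0|$ on $[0,1]$. It follows that every random $A\in[0,1]$ satisfies
\[
J(\Ex A)\le\Ex J(A)+\Ex|A-y_0|.
\]
By symmetry this also holds for $y_0>1/2$.

Let $Y_t=\Ex[Y\mid U_1,\dots,U_t]$, and let $Y_t^*$ be its value with $U_t$ set to $1/2$. Apply the last inequality conditionally on $U_1,\dots,U_{t-1}$, with $A=Y_t$ and $y_0=Y_t^*$. Summing over $t$ gives $J(\Ex Y)\le\Ex J(Y)+\sum_t\Ex|Y_t-Y_t^*|$. The difference $Y_t-Y_t^*$ is nonnegative for $U_t\ge1/2$ and nonpositive otherwise. Hence $\Ex|Y_t-Y_t^*|=\int|f_t(u)-f_t(1/2)|\,du$. Finally, $f_t(1/2)$ is a median of $f_t$, so it is a minimizing $c$.
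\end{proof}

\subsection*{The sharp bound for admissible threshold circuits}

We now prove the upper bounds in Theorem \ref{t:main}. We may assume $H+G\le J(\nu)\sqrt{2\beta NL}$, since otherwise there is nothing to prove. Lemma \ref{l:G} gives
\begin{equation}\label{e:sizes}
H,G=O(\sqrt{NL}),\quad V=O(N\sqrt{NL}),\quad\tr C^2=O(NL),\quad\sum_i|\nu_i-\nu|=o(N).
\end{equation}
By \eqref{e:amgm}, it suffices to show that
\begin{equation}\label{e:goal}
HV\ge\big(\tfrac12-o(1)\big)J(\nu)^2N^2L .
\end{equation}

\subsubsection*{Coupling has little effect on most cells}

\begin{lemma}\label{l:coupling}
There are thresholds $\Theta_i^0$ such that the feedforward cells $X_i^0=\one[Z_i>\Theta_i^0]$ satisfy $\sum_i\Pr(X_i\ne X_i^0)=O(N^{49/50})$.
\end{lemma}

\begin{proof}
Put $R_i=gK$ for uniform coupling, and $R_i=\sum_{j\ne i}g_{ij}X_j$ for sparse coupling. In both cases \eqref{e:fixed} gives $X_i=\one[Z_i+R_i>\Theta_i]$; in the first, adding $gX_i$ to the input changes nothing. Let $\eta=N^{-1/50}$. Choose quantiles $r_i^-\le r_i^+$ such that the events $A_i^-=\{R_i\le r_i^-\}$ and $A_i^+=\{R_i\ge r_i^+\}$ each have probability at least $\eta$, while $\Pr(R_i\notin[r_i^-,r_i^+])\le2\eta$.

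Let $X_i^\pm=\one[Z_i+r_i^\pm>\Theta_i]$. The event $A_i^+$ is increasing and $X_i\ge X_i^+$ on it. Harris's inequality gives $\Ex X_i^+\le\Ex[X_i\mid A_i^+]$, and similarly $\Ex X_i^-\ge\Ex[X_i\mid A_i^-]$. With $X_i^0=X_i^-$, we obtain
\[
\Pr(X_i\ne X_i^0)\le2\eta+\delta_i,\qquad\delta_i=\Ex[X_i\mid A_i^+]-\Ex[X_i\mid A_i^-].
\]
For uniform coupling we take the same events $A^\pm$ for all $i$. Then $\sum_i\delta_i=\Ex[K\mid A^+]-\Ex[K\mid A^-]\le2\sqrt{V/\eta}=O(\eta N)$.

For sparse coupling we use a covariance comparison due to Newman \cite{newman}. Write $j\sim i$ for coupled cells. If $A$ is $A_i^+$ or the complement of $A_i^-$, then $\sum_{j\sim i}X_j-\one_A$ is nondecreasing. So $\Cov(X_i,\one_A)\le\sum_{j\sim i}C_{ij}$, and $\delta_i\le2\eta^{-1}\sum_{j\sim i}C_{ij}$. Greedy edge coloring divides the coupled pairs into at most $2N^{1/5}$ families of disjoint pairs. On each family, $\sum C_{ij}\le\sqrt{NG}/2$ by Lemma \ref{l:G}. Thus $\sum_i\delta_i=O(N^{0.97}L^{1/4})=O(\eta N)$.
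\end{proof}

\subsubsection*{Input events and their effects}

An \emph{input event} is a pair $e=(t,u)$, meaning that source $t$ takes the value $u$. We write $\int de$ for $\sum_t\int_0^1du$. A subscript $e$ on a probability, expectation or covariance means that $U_t$ is fixed at $u$. Let $P_e$ be the resulting law of $X$, and define
\[
m_e=\Ex_eX-\Ex X,\qquad\iota_e=D_{KL}(P_e,P),\qquad B=\int m_em_e^T\,de .
\]
We write the $i$th coordinate of $m_e$ as $m_{ie}$ or $m_{it}(u)$. It is nondecreasing in $u$ and has mean zero. Independence of the sources gives
\begin{equation}\label{e:basic}
\int\iota_e\,de=\sum_tI(U_t;X)\le H,\qquad0\preceq B\preceq C .
\end{equation}
The second relation is Bessel's inequality applied to each $\langle z,X\rangle$.

Monotonicity lets us insert absolute values at a constant cost:
\begin{equation}\label{e:comono}
\int_0^1|m_{it}m_{jt}|\le12\int_0^1m_{it}m_{jt},\qquad
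\int_0^1|m_{it}|\int_0^1|m_{jt}|\le12\int_0^1m_{it}m_{jt}.
\end{equation}
Indeed, $|m_{it}(u)|\le\int|m_{it}(u)-m_{it}(u')|\,du'$. So each left side is at most the expected product of the ranges of $m_{it}$ and $m_{jt}$ over four independent uniform points. Both ranges are attained at the same pair of points. For each of the six pairs, the product of the two increments is nonnegative and has mean $2\int m_{it}m_{jt}$. This proves \eqref{e:comono}. Since $C$ has nonnegative entries, it follows that
\begin{equation}\label{e:abs}
\int\|m_e\|_1^2\,de\le12V,\qquad\int|m_e|^TC|m_e|\,de\le12\tr(BC)\le12\tr C^2=O(NL).
\end{equation}

\subsubsection*{Weak effects can be averaged out}

Given a cutoff $\alpha_i>0$ for each cell, let $W_{it}=\{u:|m_{it}(u)|<\alpha_i\}$. These are intervals. Let $\mathcal G_i$ be the associated $\sigma$-field, and put $\hat X_i=\Ex[X_i\mid\mathcal G_i]$. Note that
\begin{equation}\label{e:hatmean}
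\Ex[\hat X_i\mid U_t=u]=\nu_i+m_{it}(u)\qquad\text{for }u\notin W_{it}.
\end{equation}
On $W_{it}$, this conditional mean is a constant within $\alpha_i$ of $\nu_i$.

\begin{lemma}\label{l:weak}
If all $\alpha_i\le\alpha$, where $L^{-100}\le\alpha\le L^{-2}$, then $\sum_i\Ex(X_i-\hat X_i)^2=O\big(N(\alpha L)^{1/6}\big)$.
\end{lemma}

\begin{proof}
Let $z_e$ be $m_e$ with all coordinates of absolute value at least $\alpha$ set to zero. Let $\psi=dP_e/dP$, which exists for almost every $e$. Then
\[
\|z_e\|_2^2=\langle z_e,m_e\rangle=\Ex\big[(\psi-1)\langle z_e,X-\Ex X\rangle\big].
\]
We have $\iota_e=\Ex\varphi(\psi)$, where $\varphi(x)=x\ln x-x+1$. Also $(x-1)^2\le4\varphi(x)$ for $0\le x\le2$, and $x-1\le3\varphi(x)$ for $x\ge2$. Splitting the expectation at $\psi=2$ gives
\[
\|z_e\|_2^2\le2\big(\iota_e\,z_e^TCz_e\big)^{1/2}+3\iota_e\|m_e\|_1 .
\]
We also have $\|z_e\|_2^2\le\alpha\|m_e\|_1$. Since $\min(3\iota_e,\alpha)\le\sqrt{3\alpha\iota_e}$,
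\[
\|z_e\|_2^2\le2\big(\iota_e\,|m_e|^TC|m_e|\big)^{1/2}+\sqrt{3\alpha\iota_e}\,\|m_e\|_1 .
\]
Integrate, and use Cauchy--Schwarz with \eqref{e:sizes}, \eqref{e:basic} and \eqref{e:abs}:
\[
\sum_i\sum_t\int_{W_{it}}m_{it}^2\le\int\|z_e\|_2^2\,de=O\big((NL)^{3/4}+N\sqrt{\alpha L}\big)=O(N\sqrt{\alpha L}).
\]
Let $r_i$ be the quantity $r$ of Lemma \ref{l:forget} for the cell $X_i^0$ and the intervals $W_{it}$. Bessel's inequality for $X_i-X_i^0$ gives $r_i\le2\sum_t\int_{W_{it}}m_{it}^2+2\Pr(X_i\ne X_i^0)$. By Lemma \ref{l:coupling}, $\sum_ir_i=O(N\sqrt{\alpha L})$. Since conditional expectation is an orthogonal projection, Lemma \ref{l:forget} gives
\[
\Ex(X_i-\hat X_i)^2\le10\,r_i^{1/3}+2\Pr(X_i\ne X_i^0).
\]
Sum over $i$ and use the concavity of the cube root.
\end{proof}

\subsubsection*{Strong effects have a large total size}

Define
\[
v_{ie}=\sign(m_{ie})\,\one\big[|m_{ie}|\ge L^{-3}\big],\qquad\ell_e=\langle v_e,m_e\rangle\ge0 .
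\]

\begin{lemma}\label{l:mass}
$\int\ell_e\,de\ge(J(\nu)-o(1))N$.
\end{lemma}

\begin{proof}
Put $s_i=\int v_{ie}m_{ie}\,de$, and let $\mu_i(\alpha)$ be the measure of $\{e:|m_{ie}|\ge\alpha\}$. Then $\int_{L^{-3}}^{L^{-2}}\mu_i(\alpha)\,d\alpha\le s_i$. If $s_i<1$, we can therefore choose $\alpha_i\in[L^{-3},L^{-2}]$ with $\alpha_i\mu_i(\alpha_i)\le1/\ln L$. If $s_i\ge1$, take $\alpha_i=L^{-2}$.

For $s_i<1$, apply Lemma \ref{l:iso} to $\hat X_i$. For each $t$, take $c$ to be the constant value of the conditional mean on $W_{it}$, or $\nu_i$ if $W_{it}$ is empty. By \eqref{e:hatmean}, the sum in that lemma is at most $s_i+\alpha_i\mu_i(\alpha_i)$. Also $\Ex J(\hat X_i)\le2\Ex[\hat X_i(1-\hat X_i)]=2\Ex(X_i-\hat X_i)^2$. Hence
\[
J(\nu_i)\le2\Ex(X_i-\hat X_i)^2+s_i+1/\ln L .
\]
This is trivially true when $s_i\ge1$. Sum over $i$, using Lemma \ref{l:weak} with $\alpha=L^{-2}$ and the last relation in \eqref{e:sizes}.
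\end{proof}

\subsubsection*{Most strong effects come from rare, recognizable events}

From here on, $\hat X_i$ is defined with the finer cutoff $\alpha_i=L^{-100}$ for every $i$. Put
\[
\sigma_e=\big(|v_e|^TC|v_e|\big)^{1/2},\qquad\xi_e=\sum_i|v_{ie}|\,\Ex_e|X_i-\hat X_i| .
\]
Let $\Gamma$ be the set of input events with
\[
\ell_e>0,\qquad\sigma_e\le N^{-1/4}L^8\,\ell_e,\qquad\xi_e\le\ell_e/L .
\]

\begin{lemma}\label{l:good}
The set $\Gamma$ has the following properties.
\begin{enumerate}
\item[(a)] $\int_{\Gamma^c}\ell_e\,de=o(N)$.
\item[(b)] $\iota_e\ge(\frac12-o(1))L$, uniformly for $e\in\Gamma$.
\item[(c)] $\int_\Gamma\ell_e^2\,de\le(1+o(1))V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $|v_e|\le L^3|m_e|$, \eqref{e:abs} gives $\int\sigma_e^2\,de=O(NL^7)$. If $v_e\ne0$, then $\iota_e\ge2L^{-6}$ by Pinsker's inequality. By \eqref{e:basic}, such events have total measure $O(L^6\sqrt{NL})$. Hence $\int\sigma_e\,de=O(N^{3/4}L^{27/4})$.

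Next let $\Lambda_i=\sum_t|v_{i,(t,U_t)}|$. This is a sum of independent indicators with mean at most $L^6B_{ii}\le L^6$, so $\Ex\Lambda_i^2=O(L^{12})$. Cauchy--Schwarz and Lemma \ref{l:weak} give
\[
\int\xi_e\,de=\sum_i\Ex\big[\Lambda_i|X_i-\hat X_i|\big]=O\big(NL^6L^{-99/12}\big)=O(NL^{-9/4}).
\]
Off $\Gamma$ we have $\ell_e\le N^{1/4}L^{-8}\sigma_e+L\xi_e$. The integral of the right side is $O(NL^{-5/4})$.

(b) Fix $e=(t,u)\in\Gamma$, and put $T=\langle v_e,X-\Ex X\rangle$ and $\hat T=\langle v_e,\hat X-\Ex X\rangle$. Without conditioning, $T$ has mean zero and variance at most $\sigma_e^2$. So
\begin{equation}\label{e:null}
\Pr(T\ge\ell_e/2)\le4N^{-1/2}L^{16}.
\end{equation}
We show that this event is almost certain given $e$. By \eqref{e:hatmean}, $\Ex_e\hat T=\ell_e$. Also $\Ex_e|T-\hat T|\le\xi_e$.

To bound the variance of $\hat T$ given $e$, reveal the sources $s\ne t$ in order. Given those already revealed, let $\phi_i(x)$ be the conditional mean of $\hat X_i$ when $U_s=x$. It takes values in $[0,1]$ and is constant on $W_{is}$. Therefore
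\[
|\phi_i(x)-\phi_i(x')|\le L^{100}\big(|m_{is}(x)|+|m_{is}(x')|\big).
\]
The covariance of $\phi_i(U_s)$ and $\phi_j(U_s)$ is half the mean product of their increments between two independent points. By \eqref{e:comono}, its absolute value is at most $24L^{200}\int m_{is}m_{js}$. Summing the martingale covariances gives $|\Cov_e(\hat X_i,\hat X_j)|\le24L^{200}B_{ij}$ for all $i,j$. Hence
\[
\Var_e\hat T\le24L^{200}|v_e|^TB|v_e|\le24L^{200}\sigma_e^2 .
\]
The inequalities of Markov and Chebyshev now give
\[
{\Pr}_e(T<\ell_e/2)\le\frac{4\xi_e}{\ell_e}+\frac{16\Var_e\hat T}{\ell_e^2}\le\frac4L+384\,N^{-1/2}L^{216}=o(1).
\]
For any event $A$ determined by $X$, data processing gives $\iota_e\ge P_e(A)\ln(1/P(A))-\ln2$. Take $A=\{T\ge\ell_e/2\}$ and use \eqref{e:null}.

(c) For a vector $z$ with nonnegative entries, let $\Phi_{z,t}(u)=\langle z,m_{(t,u)}\rangle$. This function is nondecreasing, and $\sum_t\|\Phi_{z,t}\|_2^2=z^TBz\le z^TCz$. All coordinates of $m_{(t,u)}-m_{(t,u')}$ have the same sign, so
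\begin{equation}\label{e:phi}
\langle z,|m_{(t,u)}|\rangle\le\int_0^1|\Phi_{z,t}(u)-\Phi_{z,t}(u')|\,du'\le|\Phi_{z,t}(u)|+\|\Phi_{z,t}\|_2 .
\end{equation}
For $e=(t,u)\in\Gamma$, take $z=|v_e|$. Then $|\Phi_{z,t}(u)|\ge\ell_e-\sigma_e\ge\ell_e/2$. By monotonicity the same bound holds throughout $(0,u)$ or throughout $(u,1)$. Hence
\[
\min(u,1-u)\le4\sigma_e^2/\ell_e^2\le4N^{-1/2}L^{16}.
\]
So the sets $\Gamma_t=\{u:(t,u)\in\Gamma\}$ have measure $o(1)$, uniformly in $t$. Now take $z=\one$ in \eqref{e:phi}. Since $\ell_e\le\|m_e\|_1$, the triangle inequality gives
\[
\int_{\Gamma_t}\ell_{(t,u)}^2\,du\le\big(1+|\Gamma_t|^{1/2}\big)^2\|\Phi_{\one,t}\|_2^2 .
\]
Sum over $t$, and use $\one^TC\one=V$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{t:main}]
By \eqref{e:basic} and Lemma \ref{l:good}(b), the measure of $\Gamma$ is at most $(2+o(1))H/L$. Lemma \ref{l:mass}, Lemma \ref{l:good}(a), Cauchy--Schwarz and Lemma \ref{l:good}(c) then give
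\[
(J(\nu)-o(1))^2N^2\le\Big(\int_\Gamma\ell_e\,de\Big)^2\le(2+o(1))\frac{HV}L .
\]
This is \eqref{e:goal}. By \eqref{e:amgm}, $H+G\ge(1-o(1))J(\nu)\sqrt{2\beta NL}$, which matches the construction. For $\nu=1/2$ the argument made no assumption on firing probabilities, so it also proves the unconstrained formula. The restricted classes named in the theorem are admissible and contain the circuits constructed above, so the same formulas hold for them.
\end{proof}

\subsection*{Further attribution}

Unions of blocks from a finite geometry are classical in superimposed coding \cite{kautz}, and the count of shared strips is the standard argument for affine hashing \cite{carter}. The use of the Frobenius norm of a correlation matrix to bound entropy from below appears, in a different form, in \cite{albanna}.

\end{document}
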